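# Global Convergence of Deep Narrow Neural Networks Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known trainability guarantee for deep narrow ReLU networks scales up the initialization with the depth until the tangent kernel freezes. We show that depth gives trainability without this scaling. We study a multilayer perceptron (MLP) of width $d+2$ on $d$-dimensional inputs, with a scalar output, no skip connections and no hidden biases. The readout is initialized with positive weights, and the law of each layer is independent of the depth. At sufficient depth, gradient flow on all weights fits every dataset with distinct inputs and labels above a fixed offset, at an exponential rate and from an arbitrarily large initial loss. For cross-entropy and Poisson regression, it approaches the Bayes risk of every distribution with bounded inputs and labels. Training is provably not lazy. The interpolation theorem also holds at width three and for a three-channel convolutional neural network (CNN).

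## 1 Introduction

The training theory of wide networks has two parts. Neural tangent kernel (NTK) theory treats networks that stay close to their linearization, and mean-field theory treats networks whose features move. For deep narrow MLPs, Lee, Choi, Ryu and No (2022) supplied the first part. Their depth-$L$ network multiplies its input by a factor $C_L\gg L^2$. Under this scaling the kernel is asymptotically constant, and no neuron switches on or off.

This leaves open whether the network is trainable because it is deep or because it has been linearized. The experiments of Lee et al. use $C_L=4$ at depth $4000$, far outside their theory. At a fixed scale, training can switch off neurons, merge inputs and make the Jacobians between layers singular, so comparison with the initialization no longer controls it.

In this work, we prove global convergence at every fixed scale, after two changes to their model: we remove the hidden biases, and we make the readout positive on the coordinates that carry the input. The ReLUs on these coordinates then help training. They confine the hidden state to the nonnegative orthant, where a positive readout is comparable to a norm. Homogeneity then prevents the backpropagated signal from vanishing.

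### 1.1 Prior works

Deep narrow networks are universal approximators (Kidger & Lyons, 2020; Park et al., 2021) and approximate wide networks efficiently (Vardi et al., 2022). Our initialization follows Lee et al. (2022), who adapted the construction of Kidger and Lyons. Their analysis belongs to the lazy regime (Jacot et al., 2018; Chizat et al., 2019). For wide two-layer networks, Chizat and Bach (2018) showed outside this regime that limits of gradient flow are optimal.

The closest results beyond the lazy regime at large depth concern residual networks. Lu et al. (2020) and Ding et al. (2022) prove optimality assuming that training converges to a limit with sufficient support. Barboni et al. (2022; 2024) prove convergence under a smallness condition on the initial loss. Marion et al. (2024) require width proportional to the sample size and small targets. Wang (2026) proves convergence to approximate stationarity when one layer has more parameters than there are labels. Chizat (2025) shows that depth averages over random neurons as width does, an effect we also use. Some restriction is needed, since training from the identity can fail even for linear networks (Bartlett et al., 2018).

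We use one idea from control theory. A Polyak–Łojasiewicz inequality still forces convergence if its constant decays as the inverse square of the distance from initialization. Gassiat and Suciu (2024) use this criterion for elliptic and step-two nilpotent systems, and relate it to the continuation method of Sussmann and Chitour. Euler's identity for ReLU networks is standard (Lyu & Li, 2020). Positive initial weights appear in Chatterjee (2022), for linearly independent inputs.

### 1.2 Contribution

We prove that a plain ReLU network of fixed width reaches zero training loss (Theorem 2) and approaches the Bayes risk (Theorem 3) outside the lazy regime (Theorem 4). We do not assume a small initial loss, a positive definite kernel, or any property of the trajectory. To our knowledge, these are the first such guarantees for deep narrow networks without skip connections.

The main technical step replaces the invariance of the NTK by a lower bound that holds at every fixed distance from initialization (Theorem 1). The bound degenerates as an output tends to zero, so the inverse-square criterion does not apply directly. We show that the flow nevertheless passes every loss level at which this can happen.

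## 2 Preliminaries and notation

Write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ for the Frobenius norm of a matrix or a list of matrices. Let $\sigma$ be the ReLU, and let $\hat s=s/|s|$. Inputs lie in $\mathcal X=[0,1]^d$, and $\bar x=(x,1)$.

Given a distribution $\mu$ of pairs $(x,y)$ and a pointwise loss $\ell\ge0$, we minimize
$$\mathcal L(\theta)=\mathbb E_\mu\,\ell(F_\theta(x),y).$$
For a dataset $(x_i,y_i)_{i\le N}$, the measure $\mu$ is the empirical distribution.

Let $u^1,u^2,\dots$ be independent with law $\gamma=\mathcal N(0,\rho^2I_D)$, where $\rho>0$. By the strong law of large numbers and the Gaussian tail bound, the following holds almost surely.

**(U)** We have $\max_{l\le L}|u^l|=O(\sqrt{\log L})$. For all $0\le a<b\le1$, the empirical distribution of $(u^l)_{aL<l\le bL}$ converges to $\gamma$ in the Wasserstein distance $W_2$.

We fix one sequence satisfying (U). All statements below are then deterministic, and depth thresholds may depend on the sequence.

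## 3 Fixed-scale analysis of infinitely deep MLP

Let $D\ge2$. Consider the fully connected network of width $D+1$ given by
$$h^0=\bar x,\qquad z^l=W^lh^{l-1},\quad h^l=\sigma(z^l)\quad(1\le l<L),\qquad F_\theta(x)=W^Lh^{L-1}.$$
Every entry of $\theta=(W^1,\dots,W^L)$ is trained. For the quadratic loss, the prediction is $F_\theta-C$, with a fixed offset $C>0$.

### 3.1 Initialization

Fix a nonnegative matrix $P\in\mathbb R^{D\times(d+1)}$ with nonzero last column, and a vector $w\in\mathbb R^D$ with positive entries. Define $\bar\theta$ by
$$\bar W^1=\begin{bmatrix}P\\ (u^1)^\intercal P\end{bmatrix},\qquad 
\bar W^l=\begin{bmatrix}I_D&0\\ (u^l)^\intercal&0\end{bmatrix}\quad(1<l<L),\qquad 
\bar W^L=\begin{bmatrix}w^\intercal&0\end{bmatrix}.$$
We call the first $D$ neurons of a layer its *trunk*, and the last one its *feature neuron*.

The standard choice is $P=CI_{d+1}$, of width $d+2$. It has the pattern of Lee et al., who take $w=(0,\dots,0,1)$ and $C=C_L\to\infty$, and supply constants through biases.

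A dataset is *separated* if the vectors $P\bar x_i$ are pairwise nonparallel. With the standard choice, this only says that the inputs are distinct. One may also take $P\bar x=(\omega\cdot x,1)$, with $\omega$ uniform on $[0,1]^d$. This network has width three and almost surely separates any given distinct inputs.

Measure the distance from initialization by
$$R(\theta)=\sqrt L\,\|\theta-\bar\theta\|.$$
Changing every layer by order $1/L$ changes $R$ by order one, and can change the hidden states by order one.

### 3.2 Gradient flow and neural tangent kernel

Pre-activations will cross zero, so we allow every convention for $\dot\sigma(0)$. Backpropagation computes
$$q^L=1,\qquad q^l=S^l(W^{l+1})^\intercal q^{l+1},\qquad J=\big(q^l(h^{l-1})^\intercal\big)_{l\le L}.\tag{1}$$
Here $S^l=\operatorname{diag}(\dot\sigma(z^l))$, and each occurrence of $\dot\sigma(0)$ may be any number in $[0,1]$. Let $\mathcal J_\theta(x)$ be the convex hull of the resulting $J$.

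A *gradient flow* is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot\theta=-\frac1L\,\mathbb E_\mu\big[\partial_F\ell(F_\theta(x),y)\,J\big]$$
for some measurable choice of $J\in\mathcal J_\theta(x)$. Such curves exist (Appendix A.1), and our theorems apply to all of them. Given $J_i\in\mathcal J_\theta(x_i)$, the *scaled NTK* is the matrix $\tilde\Theta_{ii'}=\langle J_i,J_{i'}\rangle/L$.

### 3.3 Convergence in infinite-depth limit

Theorem 1 bounds the kernel from below. Its constant $c$ does not depend on the radius $r$.

**Theorem 1 (Lower bound on scaled NTK).** *For every separated dataset there is $c>0$ with the following property. For every $r$, all sufficiently large $L$, and all $\theta$ with $R(\theta)\le r$,*
$$\tilde\Theta\ \succeq\ \frac{c}{(1+R(\theta))^2}\,\operatorname{diag}\big(F_\theta(x_1)^2,\dots,F_\theta(x_N)^2\big).$$

Theorem 2 is the trainability guarantee. It covers the starting point $\bar\theta$, and also every starting point in a ball of any fixed radius.

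**Theorem 2 (Global convergence).** *Let $\ell(F,y)=\frac12(F-C-y)^2$. Let the dataset be separated, with $y_i>-C$ for all $i$, and let $R_0\ge0$. There are $\lambda>0$, $R_*$ and $L_0$ such that, for $L\ge L_0$, every gradient flow with $R(\theta(0))\le R_0$ satisfies*
$$\mathcal L(\theta(t))\le e^{-\lambda t}\mathcal L(\theta(0)),\qquad R(\theta(t))\le R_*\qquad\text{for all }t\ge0.$$
*Moreover, $\theta(t)$ converges to a network that interpolates the data.*

The label condition is sharp for this conclusion, because $F_\theta>0$ on every fixed ball when $L$ is large (Lemma 6). For labels in $\{0,1\}$, every $C>0$ is allowed.

Next we treat arbitrary distributions. Let the labels range over a compact set $\mathcal Y\subset\mathbb R$. Call $\ell$ *admissible* if $\tilde\ell(\zeta,y)=\ell(e^\zeta,y)$ is nonnegative and convex in $\zeta$, and both $\tilde\ell$ and $\partial_\zeta\tilde\ell$ are continuous. Examples are:

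- binary cross-entropy with predicted probability $F/(1+F)$;
- the Poisson loss $F-y\log F$ plus a constant, for $y\ge0$, whose optimal prediction is $\mathbb E[y\mid x]$;
- the quadratic loss for the prediction $\log F$.

Write $\mathcal E_\mu(\psi)=\mathbb E_\mu\tilde\ell(\psi(x),y)$.

**Theorem 3 (Convergence to the Bayes risk).** *Let $P=CI_{d+1}$, let $\ell$ be admissible, and let $R_0\ge0$. For every $\psi\in C^\infty(\mathbb R^d)$ there is $A_\psi$ such that the following holds. Given $\varepsilon\in(0,1]$, put $T=\exp(A_\psi/\varepsilon^2)$. There is $L_0$ such that, for $L\ge L_0$ and every distribution $\mu$ on $\mathcal X\times\mathcal Y$, every gradient flow with $R(\theta(0))\le R_0$ extends to $[0,T]$ and satisfies*
$$\mathcal L(\theta(T))\le\mathcal E_\mu(\psi)+\varepsilon .$$
*Consequently, for every $\mu$,*
$$\lim_{t\to\infty}\limsup_{L\to\infty}\mathcal L(\theta(t))=\inf_{\psi\ \mathrm{measurable}}\mathcal E_\mu(\psi).$$

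Since $L_0$ does not depend on $\mu$, one may train on $N$ independent samples. The same bound then holds for the test risk, up to an error that vanishes almost surely as $N\to\infty$, uniformly in $L\ge L_0$.

Theorem 4 shows that both the activation patterns and the kernel change during training.

**Theorem 4 (Training is not lazy).** *In Theorem 2, let $\theta(0)=\bar\theta$ and $\mathcal L(\bar\theta)>0$. Suppose that every $P\bar x_i$ has positive entries and is not parallel to $w$.*

*(a) There are $t_0,c_0>0$ and an index $i$ such that, for all large $L$, at least $c_0L$ feature neurons are active on $x_i$ at time $0$ and inactive at time $t_0$.*

*(b) For every $i$, as $L\to\infty$, the entry $\tilde\Theta_{ii}$ tends to $(1+\rho^2/2)|w|^2|P\bar x_i|^2$ at initialization. At the trained network it is at least $(y_i+C)^2/D-o(1)$.*

### 3.4 Proof outline

Let $s^l$ be the trunk at layer $l$, and let $p^l$ be the trunk part of $q^l$. Euler's identity gives $p^l\cdot s^l\approx F_\theta$ at every layer. Hence a perturbation of the trunk of the form $g(\hat s)\,s$ changes $\log F_\theta$ by $g(\hat s)$ to first order, whatever the later layers do. A long block of feature neurons can produce this perturbation for every $g$ in a Sobolev space (Lemma 10).

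By the Cauchy–Schwarz inequality, the direction $\hat s^l$ moves by $O(R\sqrt\tau)$ across any fraction $\tau$ of the layers. So the inputs remain separated in an initial window with $\tau\asymp(1+R)^{-2}$. This window gives Theorem 1.

For Theorem 2, the obstructions are configurations in which some outputs vanish and the others are fitted. They occupy finitely many loss levels. Because $F_\theta>0$, a Łojasiewicz inequality holds *above* each level, so $R$ stays bounded as the loss approaches it. At bounded $R$ no output is near zero, and therefore the flow crosses the level.

For Theorem 3, we show that $\log|s^{L-1}|-\log|s^0|$ is itself close to an average of Sobolev functions of the directions $\hat s^l$ (Lemma 11). Adding one window at each end of the network gives a parameter direction of length $O(1+R)$ that moves $\log F_\theta$ toward $\psi$. Convexity of $\tilde\ell$ then bounds the gradient below in terms of the excess risk.

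## 4 Fixed-scale analysis of infinitely deep CNN

Let $x\in[0,1]^{d\times d}$ be an image, and let $\bar x=(x,\mathbb 1_{d\times d})$ have two channels. All layers use $3\times3$ filters, stride one, zero padding and no bias. The $L-1$ hidden layers have three channels and ReLU activations. The last layer has one channel, whose global average is $F_\theta(x)$.

### 4.1 Initialization

Let $\iota$ be the identity filter. In each hidden layer, channels 1 and 2 copy the corresponding incoming channels through $\iota$. Channel 3 applies a filter $u^l\sim\mathcal N(0,\rho^2I_{18})$ to incoming channels 1 and 2. All other hidden filters are zero. The last layer has filters $(w_1\iota,w_2\iota,0)$ with $w_1,w_2>0$. Define $R$, gradient flow and $\tilde\Theta$ as before.

### 4.2 Convergence in infinite-depth limit

**Theorem 5 (Global convergence of CNN).** *Suppose that no $3\times3$ patch occurs in two different zero-padded training inputs $\bar x_i$. With this condition in place of separation, Theorems 1 and 2 hold for the CNN.*

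The condition holds almost surely if the images have a joint density.

**Generalizations.** Trainable biases can be restored. Initialize them at zero, multiply $\bar W^1$ by $L^{1/4}$, and divide $\bar W^L$ by $L^{1/4}$. Then Theorems 1–3 hold for the MLP with all weights and biases trained at the same rate (Appendix E).

Without the rescaling, Theorem 2 is false as stated. Hidden biases all equal to $-b/L$, with $b$ a large constant, lie in a fixed ball and make an entire layer strictly inactive on $\mathcal X$. That layer and its predecessors never move, so the output stays independent of the input.

## 5 Conclusion

Depth makes a narrow ReLU network globally trainable without linearizing it, both on finite datasets and on arbitrary distributions.

The results have several limitations. They concern scalar outputs and continuous time, and the initialization remains structured. The radius $R_*$ in Theorem 2 comes from iterating an exponential, so the proof gives no practical depth bound. Theorem 3 does not cover the quadratic loss in $F$ itself. Finally, we show that features move, but not that their movement reduces sample complexity. Polynomial depth bounds and vector outputs are natural next questions.

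## A Preliminaries

### A.1 Energy identity

The set $\mathcal J_\theta(x)$ contains the Clarke subdifferential of $\theta\mapsto F_\theta(x)$ (Bolte & Pauwels, 2021). The Clarke subdifferential of an expectation is contained in the expectation of the subdifferentials (Clarke, 1983, Theorem 2.7.2). So Clarke subgradient flows of $\mathcal L/L$ are gradient flows in our sense. They exist locally wherever $\mathcal L$ is locally Lipschitz (Aubin & Cellina, 1984, Chapter 2).

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, for fixed $x$ and almost every $t$, we have $\dot h^l=S^l\dot z^l$ for every choice of $\dot\sigma(0)$. It follows that $\frac d{dt}F_\theta(x)=\langle J,\dot\theta\rangle$ for all $J\in\mathcal J_\theta(x)$.

Put $\nu=\sqrt L\|\dot\theta\|$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$\dot{\mathcal L}=-\nu^2,\qquad |\dot R|\le\nu,\qquad R(\theta(t))\le R(\theta(0))+\sqrt{t\,\mathcal L(\theta(0))}.\tag{2}$$
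Thus flows extend to all times for the quadratic loss. For an admissible loss, they extend as long as $F_\theta$ stays bounded away from zero.

### A.2 Forward and backward estimates

Fix a radius $r\ge1$ and an integer $M\ge1$. The estimates below hold for large $L$, uniformly over $R(\theta)\le r$, over $x\in\mathcal X$, and over the choices of $\dot\sigma(0)$. We use these conventions:

- $o(1)$ refers to $L\to\infty$ with $r$ and $M$ fixed;
- $K$ denotes constants that may depend on $r$, but not on $M$ or $L$;
- $A$ denotes constants that depend on none of $r$, $M$ and $L$.

Write $h^l=(s^l,\varphi^l)$ and $q^l=(p^l,\pi^l)$ in $\mathbb R^D\times\mathbb R$, for $1\le l<L$. Put $s^0=P\bar x$ and $\Delta^l=W^l-\bar W^l$. Let $v^l$ consist of the first $D$ coordinates of $\Delta^lh^{l-1}$. Then
$$z^l=(s^{l-1},\,u^l\cdot s^{l-1})+\Delta^lh^{l-1},\qquad s^l=\sigma(s^{l-1}+v^l).$$
Define
$$\kappa_0=\max\Big\{1,\max_{\mathcal X}\frac{|\bar x|}{|P\bar x|}\Big\},\qquad \kappa_l=\sqrt{1+|u^l|^2},\qquad \delta_l=\kappa_{l-1}\|\Delta^l\|,\qquad U^2=2(1+D\rho^2).$$

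Partition $\{2,\dots,L-1\}$ into the blocks $B_j=\{l_{j-1}+1,\dots,l_j\}$, where $l_j=1+\lfloor j(L-2)/M\rfloor$. Write $\operatorname{avg}_j$ for the average over $l\in B_j$. Put $s_{[j]}=s^{l_{j-1}}$ and $p_{[j]}=p^{l_{j-1}}$.

By (U), $\operatorname{avg}_j\kappa_{l-1}^2\to U^2/2$. Since $\sum_l\|\Delta^l\|^2\le r^2/L$, the Cauchy–Schwarz inequality gives
$$\max_l\delta_l=o(1),\qquad \sum_{l=1}^L\delta_l\le Ur,\qquad \sum_{l\text{ in any }m\text{ blocks}}\delta_l\le Ur\sqrt{m/M}.\tag{3}$$

**Lemma 6 (Forward pass).** *For $1\le l<L$,*
$$|h^l|\le2\kappa_l|s^l|,\qquad |s^l-s^{l-1}|\le|\Delta^lh^{l-1}|\le2\delta_l|s^{l-1}|,\qquad|\hat s^l-\hat s^{l-1}|\le4\delta_l .$$
*Moreover, $e^{-4Ur}|s^0|\le|s^l|\le e^{2Ur}|s^0|$ and $F_\theta=w\cdot s^{L-1}+o(1)$. In particular,*
$$K\ge F_\theta(x)\ge F_{\min}(r):=\tfrac12e^{-4Ur}\min_k w_k\,\min_{\mathcal X}|P\bar x|>0.$$

*Proof.* Take $L$ so large that every $\delta_l\le1/8$. The bound on $|h^l|$ holds at $l=0$. If it holds at $l-1$, then $|\Delta^lh^{l-1}|\le2\delta_l|s^{l-1}|$. The bound on $|s^l-s^{l-1}|$ follows because $s^{l-1}\ge0$ and $\sigma$ is 1-Lipschitz. Hence $|s^l|\ge\frac34|s^{l-1}|$, and
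$$|h^l|\le(\kappa_l+\tfrac14)|s^{l-1}|\le2\kappa_l|s^l|.$$
This closes the induction.

The bound on directions follows from $|\hat a-\hat b|\le2|a-b|/|b|$. Multiplying the factors $1\pm2\delta_l$ and using (3) bounds $|s^l|$. Finally, $|\Delta^Lh^{L-1}|\le K\delta_L$, and $w\cdot s\ge|s|\min_kw_k$ for $s\ge0$. ∎

Combining Lemma 6 with (3), for $l\in B_j$ we obtain
$$|s^{l-1}-s_{[j]}|\le\frac K{\sqrt M},\qquad \big|\varphi^{l-1}-\sigma(u^{l-1}\cdot s_{[j]})\big|\le\frac{K\kappa_{l-1}}{\sqrt M}.\tag{4}$$

The backward signal jumps at inactive trunk neurons. Its total variation is nevertheless bounded.

**Lemma 7 (Backward pass).** *For $1\le l<L$, we have $|q^l|\le K$ and $p^l\cdot s^l=F_\theta+o(1)$. Moreover, $\sum_{l=2}^{L-1}|p^l-p^{l-1}|\le K$.*

*Proof.* Put $p^L=w$, $\pi^L=0$ and $\delta_{L+1}=0$. By (1),
$$q^l=S^l\big[(p^{l+1},0)+e^l\big],\qquad e^l=(\pi^{l+1}u^{l+1},0)+(\Delta^{l+1})^\intercal q^{l+1}.$$
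The last coordinate gives $\kappa_l|\pi^l|\le\delta_{l+1}|q^{l+1}|$. Let $Q_l=\max\{|w|,|q^l|,\dots,|q^L|\}$. Then
$$|e^l|\le(\delta_{l+1}+\delta_{l+2})Q_{l+1},\qquad Q_l\le(1+\delta_{l+1}+\delta_{l+2})Q_{l+1}.$$
By (3), $Q_1\le K$ and $\sum_l|e^l|\le K\sum_l\delta_l$.

If $S$ is diagonal with entries in $[0,1]$, then $|Sa-a|_1=|a|_1-|Sa|_1$. Therefore
$$|p^l-p^{l+1}|_1\le|p^{l+1}|_1-|p^l|_1+2|e^l|_1 .$$
Summing over $l$ bounds the total variation.

Since $S^lz^l=h^l$, we have $q^l\cdot z^l=q^{l+1}\cdot W^{l+1}h^l$. By induction, $q^l\cdot z^l=F_\theta$. Also $q^l\cdot z^l=q^l\cdot h^l$, because $q^l$ vanishes where $z^l<0$. The remaining claim follows from $|\pi^l\varphi^l|\le2\kappa_l|\pi^l||s^l|\le K\delta_{l+1}$. ∎

### A.3 Random features

Let $\mathbb S$ be the nonnegative part of the unit sphere in $\mathbb R^D$. Let $\mathcal H$ consist of the functions
$$g(\omega)=\mathbb E_{u\sim\gamma}[a(u)\sigma(u\cdot\omega)]\qquad(\omega\in\mathbb S),$$
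with $\|g\|_{\mathcal H}$ the least possible value of $\|a\|_{L^2(\gamma)}$.

**Lemma 8.** *The space $\mathcal H$ contains the restriction of every smooth function on the sphere. Multiplication by a coordinate $\omega_k$ is a bounded operator on $\mathcal H$.*

*Proof.* Consider the cosine transform $b\mapsto\int b(u)|u\cdot\omega|\,du$, with the uniform probability measure on the sphere. It annihilates odd spherical harmonics. On harmonics of even degree $n$, its eigenvalue is nonzero and of exact order $(1+n)^{-(D+2)/2}$ (Bach, 2017, Appendix D). So it is an isomorphism from the even part of $L^2$ onto the even part of the Sobolev space $H^{(D+2)/2}$.

Write $\sigma(t)=(t+|t|)/2$ and integrate out $|u|$. This shows that each $g\in\mathcal H$ is the restriction of a function of Sobolev norm at most $A\|g\|_{\mathcal H}$.

Conversely, multiply a Sobolev function by a fixed smooth cutoff equal to $1$ on $\mathbb S$ and $0$ on $-\mathbb S$, and add the reflection of the product through the origin. The result is even and unchanged on $\mathbb S$. It is the cosine transform of an even $b$, and $a(u)=2b(\hat u)/\mathbb E|u|$ represents it in $\mathcal H$.

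Thus $\mathcal H$ is the space of restrictions of $H^{(D+2)/2}$, with an equivalent norm. Both claims follow. ∎

**Lemma 9.** *Fix a block $B_j$. For every $a\in L^2(\gamma;\mathbb R^D)$ of norm $n$, there are vectors $(a_l)_{l\in B_j}$ with $\operatorname{avg}_j|a_l|^2\le n^2$ such that, for all $s$,*
$$\big|\operatorname{avg}_j a_l\,\sigma(u^{l-1}\cdot s)-\mathbb E[a(u)\sigma(u\cdot s)]\big|\le o(1)\,n|s|.$$
*Conversely, given vectors with $\operatorname{avg}_j|a_l|^2=n^2$, some $a$ of norm at most $n$ satisfies the same bound.*

*Proof.* Couple a uniform index $I\in B_j$ with $u\sim\gamma$ so that $\mathbb E|u^{I-1}-u|^2=o(1)$. This is possible by (U). Take $a_l=\mathbb E[a(u)\mid I=l]$ in the first case, and $a(u)=\mathbb E[a_I\mid u]$ in the second. Conditional expectation contracts $L^2$. The error bound follows from the Cauchy–Schwarz inequality and the Lipschitz property of $\sigma$. ∎

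## B Radial perturbations

For $g=(g_1,\dots,g_M)\in\mathcal H^M$, define
$$\|g\|^2=\frac1M\sum_j\|g_j\|_{\mathcal H}^2,\qquad \langle g\rangle_\theta(x)=\frac1M\sum_jg_j\big(\hat s_{[j]}(x)\big).$$

**Lemma 10.** *For every $g\in\mathcal H^M$ there is a parameter direction $\xi$ with $\sqrt L\|\xi\|\le A\|g\|$ such that, for all $x$ and all $J\in\mathcal J_\theta(x)$,*
$$\left|\frac{\langle J,\xi\rangle}{F_\theta(x)}-\langle g\rangle_\theta(x)\right|\le\frac{K\|g\|}{\sqrt M}.$$

*Proof.* By Lemma 8 and homogeneity, there is $a_{[j]}\in L^2(\gamma;\mathbb R^D)$ of norm at most $A\|g_j\|_{\mathcal H}$ with
$$\mathbb E[a_{[j]}(u)\sigma(u\cdot s)]=g_j(\hat s)\,s\qquad(s\ge0,\ s\ne0).$$
Let $(a_l)_{l\in B_j}$ be given by Lemma 9. For $l\in B_j$, place $a_l/(M|B_j|)$ in the first $D$ entries of the last column of $\xi^l$. Set all other entries of $\xi$ to zero. Since $|B_j|\ge L/(2M)$, we have $L\|\xi\|^2\le A\|g\|^2$.

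By convexity, it suffices to consider $J$ of the form (1). Then
$$\langle J,\xi\rangle=\frac1M\sum_j\operatorname{avg}_j\,(p^l\cdot a_l)\,\varphi^{l-1}.$$
Note that $\operatorname{avg}_j|a_l|\kappa_{l-1}\le A\|g_j\|_{\mathcal H}$. We make three replacements.

First, replace $\varphi^{l-1}$ by $\sigma(u^{l-1}\cdot s_{[j]})$. By (4), the error is at most $K\|g\|/\sqrt M$.

Second, replace $p^l$ by $p_{[j]}$. By Lemma 7 and the bound $\|g_j\|_{\mathcal H}\le\sqrt M\|g\|$, the error is at most
$$\frac KM\sum_j\|g_j\|_{\mathcal H}\sum_{l\in B_j}|p^l-p^{l-1}|\le\frac{K\|g\|}{\sqrt M}.$$

Third, replace each block average by the expectation in Lemma 9. The error is $o(1)\|g\|$.

What remains is $\frac1M\sum_jg_j(\hat s_{[j]})\,p_{[j]}\cdot s_{[j]}$. By Lemma 7 and $\sup|g_j|\le A\|g_j\|_{\mathcal H}$, this equals $F_\theta\langle g\rangle_\theta+o(1)\|g\|$. Divide by $F_\theta\ge F_{\min}(r)$. ∎

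The next lemma uses the Euclidean norm, for which clipping by the trunk ReLUs is a second-order effect.

**Lemma 11.** *There is $g^\theta\in\mathcal H^M$ with $\|g^\theta\|\le Ar$ such that, for all $x$,*
$$\big|\log|s^{L-1}|-\log|s^0|-\langle g^\theta\rangle_\theta(x)\big|\le K/\sqrt M.$$

*Proof.* For $a\ge0$ and any real $b$, we have $|\sigma(a+b)^2-a^2-2ab|\le b^2$. With Lemma 6, this gives
$$\log|s^l|-\log|s^{l-1}|=\frac{s^{l-1}\cdot v^l}{|s^{l-1}|^2}+O(\delta_l^2).$$
By (3), the remainders sum to $o(1)$, and the term $l=1$ is also $o(1)$.

For $2\le l<L$, write the first $D$ rows of $\Delta^l$ as $[\Gamma^l\ \ \beta^l]$, where $\beta^l$ is the last column. By (4), the main term for $l\in B_j$ is within $K\delta_l/\sqrt M$ of
$$\hat s_{[j]}\cdot\big(\Gamma^l\hat s_{[j]}+\beta^l\sigma(u^{l-1}\cdot\hat s_{[j]})\big).$$
Put $\Gamma_{[j]}=M\sum_{l\in B_j}\Gamma^l$. Apply the converse part of Lemma 9 to $a_l=M|B_j|\beta^l$, obtaining $a_{[j]}$. Define
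$$g^\theta_j(\omega)=\omega\cdot\big(\Gamma_{[j]}\omega+\mathbb E[a_{[j]}(u)\sigma(u\cdot\omega)]\big).$$
By Lemma 8, $\|g_j^\theta\|_{\mathcal H}^2\le AM^2|B_j|\sum_{l\in B_j}\|\Delta^l\|^2$. Since $|B_j|\le2L/M$, we get $\|g^\theta\|\le Ar$. Summing the approximations over $l$ and using (3) proves the estimate. ∎

**Windows.** Let $r$ and $k$ be positive integers. Put $\tau=(kr)^{-2}$, and let $M$ be a multiple of $1/\tau$. For $\chi\in\mathcal H$, let $\chi^{\rm in}\in\mathcal H^M$ equal $\chi/\tau$ in its first $\tau M$ entries and zero elsewhere. Define $\chi^{\rm out}$ in the same way with the last $\tau M$ entries. Then
$$\|\chi^{\rm in}\|=\|\chi^{\rm out}\|=kr\|\chi\|_{\mathcal H}.\tag{5}$$
By Lemma 6 and (3),
$$|\hat s_{[j]}-\hat s^0|\le\frac{5U}k\quad(j\le\tau M),\qquad|\hat s_{[j]}-\hat s^{L-1}|\le\frac{5U}k\quad(j>M-\tau M).\tag{6}$$
These two bounds do not depend on $r$.

## C Proofs of the theorems for MLP

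### C.1 Proof of Theorem 1

Write $F_i=F_\theta(x_i)$. The directions $\hat s^0(x_i)$ are distinct. Choose an integer $k$ so large that the closed balls of radius $5U/k$ around them are disjoint. Let $\chi_i$ be a smooth function equal to $1$ on the $i$-th ball and $0$ on the others.

Fix an integer radius $r$. Given $\beta\in\mathbb R^N$, put $b_i=\beta_iF_i$ and $g=(\sum_ib_i\chi_i)^{\rm in}$. By (5) and (6),
$$\|g\|\le Ar|b|,\qquad\langle g\rangle_\theta(x_i)=b_i.$$
Choose $M$ large, depending on $r$ but not on $\beta$. Lemma 10 then gives $\xi$ with $\sqrt L\|\xi\|\le Ar|b|$ such that the vector $(\langle J_i,\xi\rangle/F_i)_i$ is within $|b|/2$ of $b$. Hence
$$\frac{|b|^2}2\le\Big\langle\sum_i\beta_iJ_i,\ \xi\Big\rangle\le\sqrt{\beta^\intercal\tilde\Theta\beta}\cdot Ar|b|.$$
So $\beta^\intercal\tilde\Theta\beta\ge|b|^2/(2Ar)^2$.

Apply this with the integer radius $\lfloor R(\theta)\rfloor+1\le1+R(\theta)$. Only finitely many such radii occur in a fixed ball, so one depth threshold suffices. ∎

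### C.2 Proof of Theorem 2

Put $Y_i=y_i+C>0$, $Y_{\min}=\min_iY_i$, and
$$G^2=\frac1N\sum_iF_i^2(F_i-Y_i)^2.$$
On any fixed ball $R\le r$ and for large $L$, Theorem 1 and Lemma 6 give
$$\nu\ge\frac{c_1G}{1+R},\qquad F_i>0,\qquad G\ge F_{\min}(r)\sqrt{2\mathcal L},\tag{7}$$
where $c_1=\sqrt{c/N}$.

**Step 1: a bound between loss levels.** For $S\subseteq\{1,\dots,N\}$, put $E_S=\frac1{2N}\sum_{i\in S}Y_i^2$. List the distinct values as $0=E_0<\dots<E_{n-1}$. Choose $E_n>E_{n-1}$, independent of $L$, that exceeds the initial loss for all large $L$. This is possible by Lemma 6.

Now take $S=\{i:F_i<Y_i/2\}$. Since $F_i>0$, for $i\in S$ we have
$$0\le Y_i^2-(F_i-Y_i)^2\le2F_iY_i\le4F_i|F_i-Y_i|.$$
Therefore
$$\mathcal L-E_S\le\frac1{2N}\sum_{i\notin S}(F_i-Y_i)^2\le\frac{2G^2}{Y_{\min}^2},\qquad E_S-\mathcal L\le2G.$$
Suppose that $E_{k-1}<\mathcal L<E_k$. Either $E_S\le E_{k-1}$ or $E_S\ge E_k$, and in both cases
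$$\frac1G\le\Psi_k(\mathcal L),\qquad \Psi_k(E):=\frac{\sqrt2}{Y_{\min}\sqrt{E-E_{k-1}}}+\frac2{E_k-E}.\tag{8}$$
The function $\Psi_k$ is integrable at the lower endpoint.

**Step 2: the radii.** Put $r_n=R_0$. For $k=n,\dots,1$, define
$$\nu_k=\frac{c_1F_{\min}(r_k+1)\sqrt{E_k}}{r_k+2},\qquad \eta_k=\tfrac12\min\{\nu_k,\ E_k-E_{k-1}\},$$
$$1+r_{k-1}=(2+r_k)\exp\left(\frac1{c_1}\int_{E_{k-1}}^{E_k-\eta_k}\Psi_k(E)\,dE\right).$$
These numbers are finite and independent of $L$. Choose $L_0$ so that (7) holds at each of the radii $r_k+1$. Until the end of Step 3, consider the flow only up to its exit from the ball $R\le r_0+1$.

**Step 3: crossing a level.** We show by downward induction that $R\le r_k$ up to the first time $t_k\in[0,\infty]$ at which $\mathcal L\le E_k$. This holds for $k=n$, since $t_n=0$. Assume it for $k$. If $t_k=\infty$, the claim for $k-1$ is immediate, so let $t_k<\infty$.

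While $R\le r_k+1$ and $\mathcal L\ge E_k-\eta_k\ge E_k/2$, inequality (7) gives $\nu\ge\nu_k$. By (2), $\dot R\le-\dot{\mathcal L}/\nu_k$. So, after time $t_k$, the distance $R$ increases by at most $\eta_k/\nu_k\le1/2$ before $\mathcal L\le E_k-\eta_k$.

From then until $t_{k-1}$, inequalities (2), (7) and (8) give
$$\frac d{dt}\log(1+R)\le\frac{\nu^2}{(1+R)\nu}\le-\frac{\Psi_k(\mathcal L)}{c_1}\,\dot{\mathcal L}.$$
Integration yields $R\le r_{k-1}$, which completes the induction.

The flow is stationary once $\mathcal L=0$. Thus it never exits the ball, and $R\le R_*:=r_0$ for all time.

**Step 4: the rate.** Now (7) gives $\nu^2\ge\lambda\mathcal L$, with
$$\lambda=\frac{2c_1^2F_{\min}(r_0+1)^2}{(1+r_0)^2}.$$
Exponential decay follows from (2). Also $\nu\le-\dot{\mathcal L}/\sqrt{\lambda\mathcal L}$ while $\mathcal L>0$. Hence the trajectory has finite length and converges to a point of zero loss. ∎

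### C.3 Proof of Theorem 3

If $\omega=\hat s^0(x)$, then $\omega_D\ge D^{-1/2}$ and $x=(\omega_1,\dots,\omega_d)/\omega_D$. So there are smooth functions $\chi_0,\chi_1$ on the sphere such that
$$\chi_0(\hat s^0(x))=\log|s^0(x)|-\psi(x)\quad(x\in\mathcal X),\qquad\chi_1(\omega)=\log(w\cdot\omega)\quad(\omega\in\mathbb S).$$
Lemmas 6 and 11 give
$$\big|\log F_\theta-\psi-\langle g^\theta\rangle_\theta-\chi_0(\hat s^0)-\chi_1(\hat s^{L-1})\big|\le K/\sqrt M.$$

Fix positive integers $r$ and $k$, and put $g=g^\theta+\chi_0^{\rm in}+\chi_1^{\rm out}$. In this proof, the constants $A$ may depend on $\psi$, but not on $k$. By (5), $\|g\|\le Akr$. By (6), $\langle g\rangle_\theta$ is within $A/k+K/\sqrt M$ of $\log F_\theta-\psi$.

Choose $M$ large in terms of $r$ and $k$, and apply Lemma 10. We obtain $\xi$ such that, for all $x$ and $J\in\mathcal J_\theta(x)$,
$$\sqrt L\|\xi\|\le Akr,\qquad\frac{\langle J,\xi\rangle}{F_\theta}=\log F_\theta-\psi-e,\qquad|e|\le\frac Ak.\tag{9}$$
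Neither $\xi$ nor the depth threshold depends on $\mu$.

Let $\Lambda\ge1$ bound $|\partial_\zeta\tilde\ell|$ for $|\zeta|\le\max_{\mathcal X}|\psi|+1$. Take $k=\lceil2A\Lambda/\varepsilon\rceil$, so that $|e|\le\varepsilon/(2\Lambda)$. By convexity,
$$\begin{aligned}
\partial_F\ell(F_\theta,y)\,\langle J,\xi\rangle&=\partial_\zeta\tilde\ell(\log F_\theta,y)\,(\log F_\theta-\psi-e)\\
&\ge\tilde\ell(\log F_\theta,y)-\tilde\ell(\psi+e,y)\\
&\ge\tilde\ell(\log F_\theta,y)-\tilde\ell(\psi,y)-\varepsilon/2.
\end{aligned}$$
Taking expectations and using (9) gives
$$\nu\,Akr\ge\mathcal L-\mathcal E_\mu(\psi)-\varepsilon/2.$$
Use the radius $r=\lfloor R\rfloor+1$. On every fixed ball and for large $L$, we conclude that
$$\mathcal L\ge\mathcal E_\mu(\psi)+\varepsilon\quad\Longrightarrow\quad\nu\ge\frac{\varepsilon^2}{A_1(1+R)}.\tag{10}$$
Here $A_1$ is independent of $\varepsilon$, $\mu$, $L$ and the ball.

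By Lemma 6, the initial loss is at most some $\bar E$ that is independent of $\mu$ and $L$. While the hypothesis of (10) holds, (2) gives
$$\frac d{dt}\log(1+R)\le-A_1\varepsilon^{-2}\dot{\mathcal L}.$$
Hence $1+R\le r_*:=(1+R_0)\exp(A_1\bar E/\varepsilon^2)$ during this phase. By (10) and (2), the phase lasts at most $\bar EA_1^2r_*^2/\varepsilon^4$. This is less than $T=\exp(A_\psi/\varepsilon^2)$ for a suitable $A_\psi$.

Choose $L_0$ so that Lemmas 6 and 7 and implication (10) hold on the ball of radius $R_0+\sqrt{T\bar E}+1$. By (2), the flow remains in this ball and extends through time $T$. Since the loss is nonincreasing, the first claim follows.

For the second claim, it suffices to show that smooth functions approach the infimum of $\mathcal E_\mu$. Let $\psi$ be measurable with finite risk. By convexity, its truncation to $[-n,n]$ has pointwise loss at most $\max\{\tilde\ell(\psi,y),\tilde\ell(0,y)\}$. Each truncation is a $\mu$-almost everywhere limit of uniformly bounded smooth functions. Apply dominated convergence twice.

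Finally, consider the statement about samples. On the ball above, $F_\theta$ is bounded above and away from zero. Its input gradient is controlled by $|(W^1)^\intercal q^1|\le K$. So the functions $\log F_\theta$, over all $L\ge L_0$, lie in one compact subset of $C(\mathcal X)$. The uniform law of large numbers on this subset, and the ordinary law for $\psi$, transfer the training bound to the test risk. ∎

### C.4 Proof of Theorem 4

**(a)** The implied constants below are independent of $L$ and of small $t$. By (2), $R\le1$ for small $t$. Lemmas 6 and 7 then give $\|\Delta^l(t)\|=O(t\kappa_{l-1}/L)$, so $\sum_l\delta_l=O(t)$.

Consequently $s^l=s^0+O(t)$, and all trunk neurons are active on the data. The proofs of the two lemmas now give
$$p^l=w+O(t),\qquad h^l(t)=h^l(0)+O(t\kappa_l),\qquad F_i(t)=F_i(0)+O(t).$$
Write $h_i^l$ for the state on input $x_i$. Integrating the flow, we obtain
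$$v^l(x_i,t)=-\frac t{LN}\sum_{i'}\big(F_{i'}(0)-Y_{i'}\big)\big(h_{i'}^{l-1}(0)\cdot h_i^{l-1}(0)\big)\,w+O\big(t^2\kappa_{l-1}^2/L\big).$$
Sum over the layers and use (U). Uniformly in $l$,
$$s^l(x_i,t)=s^0(x_i)-\frac{tl}L\,b_iw+O(t^2)+o(1),$$
where $b=H(F(0)-Y)/N$ and
$$H_{ii'}=s^0(x_i)\cdot s^0(x_{i'})+\mathbb E\big[\sigma(u\cdot s^0(x_i))\,\sigma(u\cdot s^0(x_{i'}))\big].$$
By Lemma 8, functions in $\mathcal H$ take arbitrary values at the directions $\hat s^0(x_i)$. So the functions $u\mapsto\sigma(u\cdot s^0(x_i))$ are linearly independent, and $H$ is positive definite. Hence $b_i\ne0$ for some $i$.

Choose $u_*\perp s^0(x_i)$ with $b_i\,u_*\cdot w=1$. For a small fixed $t_0$, large $L$ and $l\ge L/2$, we have $u_*\cdot s^l(x_i,t_0)\le-t_0/4$. So there is a nonempty open set of vectors $u$ near $u_*$, independent of $L$, on which
$$u\cdot s^0(x_i)>0,\qquad u\cdot s^l(x_i,t_0)\le-t_0/8.$$
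By (U), a positive fraction of the $u^{l+1}$ with $l\ge L/2$ lie in this set. The corresponding pre-activations equal $u^{l+1}\cdot s^0(x_i)$ at time $0$, and $u^{l+1}\cdot s^l(x_i,t_0)+o(1)$ at time $t_0$. This proves (a).

**(b)** At initialization, $q^l=(w,0)$ for $l<L$. So the first limit follows from (1), (U) and $\mathbb E\,\sigma(u\cdot s)^2=\rho^2|s|^2/2$.

At the trained network, take $\xi^l=\operatorname{diag}(I_D,0)$ for $1<l<L$, and $\xi^l=0$ otherwise. Then $\|\xi\|^2\le LD$. By Lemmas 6 and 7,
$$\langle J_i,\xi\rangle=\sum_{l=2}^{L-1}p^l\cdot s^{l-1}=L\,(Y_i+o(1)).$$
The Cauchy–Schwarz inequality gives the bound. ∎

## D Proof of Theorem 5

Flatten channels 1 and 2 into the trunk $s^l$, and channel 3 into $\varphi^l$. Each pixel belongs to at most nine patches. So the operator norm of a convolution is at most three times the Frobenius norm of its filters. Put
$$\kappa_0=1,\qquad\kappa_l=\sqrt{1+9|u^l|^2},\qquad\delta_l=3\kappa_{l-1}\|\Delta^l\|,\qquad U^2=18\,(1+9\,\mathbb E|u|^2).$$
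Then (3) holds. The initial readout has positive entries $w_1/d^2$ and $w_2/d^2$ on the trunk. The proofs of Lemmas 6 and 7 use only this positivity, the block form of the layers and the operator norm bounds. They therefore apply with $\varphi^l$ and $\pi^l$ vector-valued.

Let $\Pi_\alpha s\in\mathbb R^{18}$ be the trunk patch at pixel $\alpha$, and let $s_\alpha\in\mathbb R^2$ be its center. Estimate (4) holds at each pixel, with $u^{l-1}\cdot\Pi_\alpha s_{[j]}$ in place of $u^{l-1}\cdot s_{[j]}$.

Every input patch has the entry $1$ at the center of its second channel. So input patches have norm at least one, and distinct patches have distinct directions. Choose smooth functions $\chi_i$ on the sphere of $\mathbb R^{18}$ that equal $1$ near all patch directions of $\bar x_i$, and $0$ near those of the other images.

In the input window, Lemma 6 and (3) give $|s_{[j]}-s^0|\le(e^{3U/k}-1)|s^0|$. Choose $k$, independent of $r$, so large that all patches stay nonzero and their directions stay in these neighborhoods. Given $b\in\mathbb R^N$, put $g=(\sum_ib_i\chi_i)^{\rm in}$.

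Lemma 8 in dimension 18 gives $a_{[j]}\in L^2(\gamma;\mathbb R^2)$, of norm at most $A\|g_j\|_{\mathcal H}$, such that
$$\mathbb E[a_{[j]}(u)\sigma(u\cdot\Pi_\alpha s)]=g_j(\widehat{\Pi_\alpha s})\,s_\alpha.$$
Construct $\xi$ as in Lemma 10, using the central entries of the filters from channel 3 to channels 1 and 2. Then $\sqrt L\|\xi\|\le Ar|b|$.

Apply the three replacements of Lemma 10 at each pixel. Up to an error of $K\|g\|/\sqrt M$, the value $\langle J_i,\xi\rangle$ equals
$$\frac1M\sum_{j\le\tau M}\sum_\alpha g_j(\widehat{\Pi_\alpha s_{[j]}})\;p_{[j],\alpha}\cdot s_{[j],\alpha}
=\frac{b_i}{\tau M}\sum_{j\le\tau M}p_{[j]}\cdot s_{[j]}=b_i\,(F_i+o(1)).$$
This is the estimate used in Appendix C.1, so Theorem 1 holds. Appendix C.2 uses only Theorem 1, Lemma 6 and (2), so Theorem 2 holds as well. ∎

## E Trainable biases

Let $n_L=L^{1/4}$, and include the biases $b^l$ in $\theta$ and in $R$. Divide the hidden activations by $n_L$, and multiply $q^l$ by $n_L$ for $l<L$. This gives the network of Section 3, with end perturbations $\Delta^1/n_L$ and $n_L\Delta^L$, hidden biases $b^l/n_L$, and output bias $b^L=o(1)$. The gradients with respect to the middle weight matrices are unchanged.

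Define $\delta_l$ from the rescaled perturbations, and add $|b^l|/\sqrt{n_L}$ to it for $l<L$. We have $\sum_l|b^l|\le r$ and, by (U), $n_L\kappa_{L-1}\|\Delta^L\|=o(1)$. So the sums in (3) increase by at most $o(1)$, which the factor $2$ in $U^2$ absorbs.

In the induction of Lemma 6, $|s^{l-1}|\ge e^{-4Ur}|s^0|\ge n_L^{-1/2}$ for large $L$. Hence
$$|\Delta^lh^{l-1}+b^l/n_L|\le2\delta_l|s^{l-1}|,$$
and that lemma and (4) remain valid.

The identity $q^l\cdot z^l=F_\theta$ in Lemma 7 acquires an error of at most $|b^L|+K\sum_l|b^l|/n_L=o(1)$. The sum in Lemma 11 acquires an error of at most $K\sum_l|b^l|/n_L=o(1)$. Thus Lemmas 7, 10 and 11 hold, and Appendices C.1–C.3 prove Theorems 1–3 for this network. ∎
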